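# The Optimal Gain from Convolution in Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks are natural reward models for contextual bandits on images. For a two-layer network on $d$ pixels, Kassraie and Krause bound the regret by $\tilde O(T^{1-1/(2d)})$, with a coefficient about $\sqrt d$ times smaller than for a fully-connected network. We determine how much more can be gained by choosing the depth and the filters. We first find the information gain and optimal regret for deep ReLU convolutional tangent kernels at every horizon, up to factors polynomial in the size of the architecture (and logarithms, for frequentist regret). We then optimize over architectures. Among universal networks of depth $e^{o(d)}$, the least regret at long horizons is
$$(e/4)^{d/8+o(d)}\;T^{1-1/(2d)}.$$
A stack of two-pixel filters attains it. The lower bound holds for all filter shapes and all algorithms, and under the Gaussian process prior it needs only two actions. It rests on an extremal property of the binomial distribution among sums of uniform random variables in finite abelian groups.

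## 1 Introduction

In a contextual bandit, a learner repeatedly sees one context per action, picks an action and observes a noisy reward. For image contexts one would model the reward by a convolutional network, whose wide limit is described by the convolutional neural tangent kernel (CNTK). Kassraie and Krause (2022) proved the first sublinear regret bound in this model. Their network has one convolutional layer, with a filter covering all $d$ pixels. Shift invariance improves their bound by a factor $d^{(d-1)/(2d)}$ over the fully-connected one, and they do not expect their rate to survive at greater depth.

We ask how far this factor can be improved without giving up expressiveness. For the CNTK, the rate survives at every depth, and the gain can be exponential in $d$. The reason is that a deep network with small filters reaches most pixels through an exponentially small fraction of its paths. We show that the largest possible gain is $(4/e)^{d/8+o(d)}$.

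**Related Work.** Mei et al. (2021), Bietti et al. (2021) and Brown et al. (2024) quantify the benefit of invariance, which for shifts is polynomial in $d$. Closest to our kernel estimates, Cagnetta et al. (2023) show that the receptive field sets the eigenvalue exponent of a fixed deep architecture with non-overlapping patches. Geifman et al. (2022) allow overlap and pooling. Their eigenvalue bounds involve the path counts of Luo et al. (2016), but the upper and lower exponents differ. Neither work determines how the coefficient scales with the architecture, which is our question.

Janz et al. (2026) obtain sharp information gain rates for fixed kernels through the effective dimension. Ma and Scarlett (2026) turn information gain into a frequentist regret lower bound for general kernels, following Scarlett et al. (2017). On the combinatorial side, Jain et al. (2021) relate the number of subset sums to the largest point probability. We need the geometric mean of all point probabilities.

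**Contributions.**

- We give one formula for the information gain and the optimal regret, valid for all depths, filters, image sizes and horizons (Theorems 3.1 and 3.2).
- We prove a regret lower bound for every universal architecture, and construct a network that matches its exponential constant (Theorem 4.1).
- We prove the extremal inequality behind this constant (Theorem 4.2).

Throughout, $c$ and $C$ are positive absolute constants, and $O(\cdot)$ hides only absolute constants.

## 2 Problem Statement

Pixels are indexed by an abelian group $G$ of order $d$, such as $\mathbb Z_d$ or $\mathbb Z_n^2$. The shift of $x\in\mathbb R^G$ by $u$ is $x^{(u)}_i=x_{i+u}$. Contexts lie on the sphere $\mathcal X=\{x:|x|=1\}$, where $|x|^2=d^{-1}\sum_i x_i^2$.

In each of $T\ge2$ rounds, the learner sees contexts $(x_{t,a})_{a\in\mathcal A}$ from a sequence fixed in advance. It picks one, $x_t$, and observes $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Its regret is $R_T=\sum_t[\max_af(x_{t,a})-f(x_t)]$.

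### 2.1 Assumptions

We use both reward models of Kassraie and Krause. As in their work, each architecture is assessed on the rewards defined by its own kernel $k$.

- *Bayesian setting:* $f\sim\mathrm{GP}(0,k)$. Let $R_T^{\rm GP}$ be the minimax expected regret over context sequences.
- *Frequentist setting:* $f$ lies in the unit ball of the RKHS $\mathcal H_k$. Let $R_T^{\rm RKHS}$ be the minimax expected regret over such $f$ and context sequences.

### 2.2 The Convolutional Neural Tangent Kernel

An *architecture* is a list of nonempty filter supports $Q_1,\dots,Q_L\subseteq G$. The network has $L$ circular, stride-one, bias-free ReLU convolutions with i.i.d. Gaussian weights, followed by global average pooling and a linear output.

Let $\kappa_0(\cos\theta)=1-\theta/\pi$ and $\kappa_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Thus $\kappa_1'=\kappa_0$ and $\kappa_1(1)=1$. For Hilbert space vectors $z,z'$ at angle $\theta$, let $\varphi_0,\varphi_1$ be feature maps with
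$$\langle\varphi_0(z),\varphi_0(z')\rangle=\kappa_0(\cos\theta),\qquad \langle\varphi_1(z),\varphi_1(z')\rangle=\|z\|\|z'\|\kappa_1(\cos\theta),$$
and $\varphi_0(0)=\varphi_1(0)=0$. The CNTK (Arora et al., 2019), in the form of Bietti and Mairal (2019), is built from $z_1(x)=\psi_1(x)=|Q_1|^{-1/2}(x_a)_{a\in Q_1}$ and
$$\chi_l(x)=\varphi_1(z_l(x))\oplus\big[\varphi_0(z_l(x))\otimes\psi_l(x)\big],$$
$$z_{l+1}(x)=|Q_{l+1}|^{-1/2}\bigoplus_{a\in Q_{l+1}}\varphi_1(z_l(x^{(a)})),\qquad \psi_{l+1}(x)=|Q_{l+1}|^{-1/2}\bigoplus_{a\in Q_{l+1}}\chi_l(x^{(a)}).$$
Put $\chi=\chi_L/\sqrt{L+1}$, $\phi(x)=d^{-1}\sum_u\chi(x^{(u)})$ and $k(x,y)=\langle\phi(x),\phi(y)\rangle$. Then $\max_{\mathcal X}k(x,x)=1$ for every architecture. The kernel of Kassraie and Krause is the case $L=1$, $Q_1=G=\mathbb Z_d$.

Draw $q_l\in Q_l$ independently and uniformly. The *path weight* of pixel $i$ is
$$w_i=\Pr(q_1+\dots+q_L=i).$$
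Its support $\Omega=Q_1+\dots+Q_L$ is the *receptive field*. We assume $r:=|\Omega|\ge2$ and write $\bar w=(\prod_{i\in\Omega}w_i)^{1/r}$.

Call an architecture *universal* if $\mathcal H_k$ is uniformly dense in the continuous shift-invariant functions on $\mathcal X$.

**Proposition 2.1.** *For $L\ge2$, an architecture is universal if and only if $r=d$.*

The proof is in Appendix A.

## 3 Warm-up: The Regret of a Given Architecture

Both the information gain and the regret are governed by
$$h_T=\max_{\emptyset\ne S\subseteq\Omega}\Big(\frac1T\prod_{i\in S}\sqrt{w_i}\Big)^{1/|S|}.$$
This expression also describes the entropy numbers of a diagonal operator (Gordon et al., 1987).

### 3.1 Information Gain

Let $\gamma_T$ be the maximum of $\frac12\log\det(I+K)$ over kernel matrices $K$ of $T$ contexts.

**Theorem 3.1.** *For every architecture and every $T$,*
$$\frac{c}{L^2r^6}\,Th_T\le\gamma_T\le38Lr^2\,Th_T.$$

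The two sides differ by a factor independent of $T$ and of the image size. Since it is polynomial in $r$ and $L$, the theorem detects exponential differences between architectures.

**Proof Idea.** A top-layer unit sees its input at a resolution set by the norm $\|x\|_w^2=\sum_iw_ix_i^2$. For the upper bound we cover the rays of $\mathbb R^\Omega$ in this norm. For the lower bound we tile the image with a pattern of contrast $1/L$, which passes through all layers with little distortion. One marker pixel prevents pooling from confusing a pattern with a shift of another. Appendix B gives the proof.

### 3.2 Regret Bounds

**Theorem 3.2.** *If $|\mathcal A|\ge2$, then*
$$\frac{c}{L^2r^6}\,T\sqrt{h_T}\le R_T^{\rm GP}\le Cr\sqrt{L\log|\mathcal A|}\;T\sqrt{h_T}.$$
*If $|\mathcal A|\ge2T$, then*
$$\frac{c}{Lr^3}\,T\sqrt{h_T}\le R_T^{\rm RKHS}\le Cr\sqrt{L\log^3|\mathcal A|}\;T\sqrt{h_T}.$$

Thompson sampling and the Sup variant of kernel UCB attain the upper bounds (Appendix C). The frequentist lower bound needs many actions, because with few actions regression-based methods avoid the dimension altogether (Foster and Rakhlin, 2020).

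**Corollary 3.3.** *We have $\sqrt{\bar w}\,T^{-1/r}\le h_T\le T^{-1/r}$, with equality on the left once $T\ge2^{r^2/2}$. In particular, the rate $\tilde O(T^{1-1/(2d)})$ holds at every depth.*

The two-layer network has $w\equiv1/d$ and $h_T=d^{-1/2}T^{-1/d}$. Its optimal regret is therefore $T^{1-1/(2d)}$ up to powers of $d$ and logarithms. A superpolynomial gain requires a different architecture.

## 4 Main Result: The Best Universal Architecture

**Theorem 4.1.**

*(i) For every group $G$ of order $d$, every architecture with $r=d$, every $T$ and $|\mathcal A|\ge2$,*
$$R_T^{\rm GP}\ge L^{-2}e^{-Cd^{7/8}\log d}\,(e/4)^{d/8}\,T^{1-1/(2d)}.$$

*(ii) Let $G=\mathbb Z_d$, $L=d-1$ and $Q_1=\dots=Q_L=\{0,1\}$. Then $r=d$, and for $T\ge2^{d^2/2}$,*
$$R_T^{\rm GP}\le Cd^{3/2}\sqrt{\log|\mathcal A|}\;(e/4)^{d/8}\,T^{1-1/(2d)}.$$

*If $|\mathcal A|\ge2T$, both statements hold for $R_T^{\rm RKHS}$, with $\log^3|\mathcal A|$ in place of $\log|\mathcal A|$.*

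By Section 3, the coefficient of $T^{1-1/(2d)}$ is essentially $\bar w^{1/4}$. The theorem thus reduces to minimizing $\bar w$.

**Theorem 4.2.** *Let $G$ be an abelian group of order $d\ge2$, and let $Q_1+\dots+Q_L=G$. Then*
$$\frac1d\sum_{i\in G}\log\frac1{w_i}\le\Big(\log2-\frac12\Big)d+O(d^{7/8}\log d).$$
*For $w=\mathrm{Bin}(d-1,\frac12)$, the left side is at least $(\log2-\frac12)d-O(1)$.*

Since $e^{-(\log2-1/2)d/4}=(e/4)^{d/8}$, Theorem 4.1 follows from Theorem 4.2, Theorem 3.2 and Corollary 3.3.

**Proof Idea.** Most weights can be exponentially small only if many layers each enlarge the receptive field slightly. After removing $O(d^{7/8})$ layers, the rest behave like a one-dimensional walk. We show that a layer which adds $g$ pixels costs at most as much relative entropy as $g$ two-pixel filters. Appendix D gives the proof.

**Comparison with Prior Work.** The factor of Kassraie and Krause, and its generalization by Brown et al. (2024), count the invariant spherical harmonics. The number of shifts limits that gain. The network in (ii) has the same invariance as the two-layer network, so its exponential gain over it comes from the path weights. Part (i) shows that no dilation, irregular filter or higher-dimensional pixel grid improves the constant $4/e$.

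## 5 Extensions to Other Readouts and Shorter Horizons

**Networks without pooling.** A linear readout of all positions has the non-invariant kernel $k'(x,y)=d^{-1}\sum_u\langle\chi(x^{(u)}),\chi(y^{(u)})\rangle$. The difference $k'-k$ is positive semidefinite, so the proof of Lemma B.2 applies to $k'$. So does the proof of Lemma B.1, with $d$ copies of its subspace. Hence Theorems 3.1, 3.2 and 4.1 hold for $k'$, with an extra factor of at most $d$ in the upper bounds.

**Shorter horizons.** Before $S=\Omega$ attains the maximum in $h_T$, only the central pixels of the receptive field matter.

**Corollary 5.1.** *Take $L$ layers of $3\times3$ filters on $\mathbb Z_n^2$, with $n>2L$ and $|\mathcal A|=2$. If $L\to\infty$ and $L\log^2L\ll\log T\ll L^3$, then uniformly in $n$,*
$$R_T^{\rm GP}=T\exp\Big(-(1+o(1))\sqrt{\tfrac{3\log T}{16\pi L}}\Big).$$

Appendix E proves Corollaries 3.3 and 5.1.

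## 6 Conclusion

Path weights determine the difficulty of a convolutional bandit. Among universal architectures of subexponential depth, the largest gain over the two-layer network is $(4/e)^{d/8+o(d)}$. The full gain is asymptotic, and Theorem 3.2 describes the earlier horizons. Our lower bounds apply to all algorithms, including trained networks. Our upper bounds use the kernel itself. We have not analyzed training with finitely many channels, or pooling between hidden layers.

## Appendix A: Details of the Kernel

The maps $z_L$ and $\chi$ are positively homogeneous and depend only on the pixels in $\Omega$. Let $e(x)=z_L(x)/\|z_L(x)\|$ and $\rho(x,y)=\langle e(x),e(y)\rangle$. Part (b) below is a weighted form of the Hölder estimate of Bietti and Mairal (2019).

**Lemma A.1.**

*(a) $\|z_L(x)\|=\|\chi(x)\|=\|x\|_w$.*

*(b) $\|\chi(x)-\chi(y)\|^2\le(L+1)(\|x\|_w+\|y\|_w)\|x-y\|_w$.*

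*(c) If $x,y\in[1,1+1/L]^\Omega$, then $\rho(x,y)\ge0$ and*
$$1-\rho(x,y)\ge\tfrac1{64}\sum_{\{i,j\}\subseteq\Omega}w_iw_j(x_iy_j-x_jy_i)^2.$$

*Proof.* Let $a,b,\delta$ be the norms of $x,y,x-y$ in the path weights of the first $l$ layers. By induction, $\|z_l(x)\|=a$ and $\|\psi_l(x)\|=\sqrt l\,a$, which gives (a).

From $1-\kappa_1(t)=\int_t^1\kappa_0$, vectors at angle $\theta$ satisfy
$$(1-\theta/\pi)\|z-z'\|^2\le\|\varphi_1(z)-\varphi_1(z')\|^2\le\|z-z'\|^2.\tag{1}$$
Hence $\|z_l(x)-z_l(y)\|\le\delta$. The angle $\theta$ between these vectors obeys
$$2\sqrt{ab}\,\theta/\pi\le2\sqrt{ab}\sin(\theta/2)\le\delta.\tag{2}$$

Suppose $\|\psi_l(x)-\psi_l(y)\|^2\le l^2(a+b)\delta$, as holds for $l=1$. Expanding the tensor product and using (2),
$$\|\chi_l(x)-\chi_l(y)\|^2\le\delta^2+\|\psi_l(x)-\psi_l(y)\|^2+2lab\,\theta/\pi\le(l+1)^2(a+b)\delta.$$
The angle term is absent if $ab=0$. Averaging over the next filter with Cauchy–Schwarz continues the induction and proves (b).

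In (c), inequality (2) gives $\theta/\pi\le1/(2L)$ at every unit, so $\rho\ge0$. The angles are the same for $\hat x=x/\|x\|_w$ and $\hat y=y/\|y\|_w$. By (1),
$$2(1-\rho)\ge\big(1-\tfrac1{2L}\big)^{L-1}\|\hat x-\hat y\|_w^2\ge\tfrac12\big(1-\langle\hat x,\hat y\rangle_w^2\big).$$
Now apply Lagrange's identity and $\|x\|_w,\|y\|_w\le2$. ∎

Since $d^{-1}\sum_u\|x^{(u)}\|_w^2=|x|^2$, averaging (a) and (b) gives, on $\mathcal X$,
$$\|\phi(x)\|\le1,\qquad\|\phi(x)-\phi(y)\|^2\le2(L+1)|x-y|.\tag{3}$$

Write $t\kappa_0(t)=\sum_nb_nt^n$. The arcsine series shows that $b_n\ge0$, and that $b_n\ge cn^{-3/2}$ for even $n\ge2$. Because $z_L$ is a component of $\psi_L$, in the positive semidefinite order
$$(L+1)k\succeq\sum_nb_n\langle\Phi_n(\cdot),\Phi_n(\cdot)\rangle,\qquad\Phi_n(x)=\frac1d\sum_u\|x^{(u)}\|_w\,e(x^{(u)})^{\otimes n}.\tag{4}$$
Terms with $\|x^{(u)}\|_w=0$ are omitted.

**Proof of Proposition 2.1.** Let $r=d$. Since $\varphi_1$ is injective, so is $z_L$. Also $\rho\ge0$ for $L\ge2$. Hence, on $\mathcal X$, $\rho(\cdot,x)^2$ equals $1$ only at $x$. By Stone–Weierstrass, the functions $\langle v,e(\cdot)^{\otimes n}\rangle$ with even $n\ge2$ span a dense subalgebra of $C(\mathcal X)$.

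Suppose a signed measure annihilates $\mathcal H_k$, and let $\mu$ be its average over shifts. By (4), $\int\|x\|_we(x)^{\otimes n}\,d\mu=0$ for all even $n\ge2$. Thus $\mu=0$, and the measure annihilates every continuous invariant function. Hahn–Banach gives density.

If $r<d$, each $f\in\mathcal H_k$ is a sum of functions that each ignore some pixel. Then $\sum_{x\in\{\pm1\}^G}f(x)\prod_ix_i=0$, so the invariant function $\prod_ix_i$ cannot be approximated. ∎

## Appendix B: Proof of Theorem 3.1

Translating a filter leaves $k$ unchanged, so assume pixel $0$ has the largest weight. Let pixel $\iota$ have the next largest. Some filter has at least two elements, so $1/r\le w_0\le1/2$ and $w_\iota\ge1/(2r)$. Define
$$\Pi(h)=\prod_{i\in\Omega}\max(1,\sqrt{w_i}/h),\qquad N(h)=\prod_{i\in\Omega\setminus\{0\}}\max(1,\sqrt{w_i}/h).$$
The definition of $h_T$ gives $\Pi(h_T)=T$ and $h_T\le\sqrt{w_0}$. Hence $Th_T\le N(h_T)\le\sqrt r\,Th_T$. Comparing the factors of pixel $\iota$, we get for $h_T\le h\le1$
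$$N(h)\le\sqrt{2r}\,(h_T/h)\,N(h_T)\le\sqrt2\,r\,Th_T^2/h.\tag{5}$$

### B.1 Upper Bound

**Lemma B.1.** *For $h\ge h_T$ there is a subspace $V$ with $\dim V\le6r^2Th_T^2/h$ and $\operatorname{dist}(\phi(x),V)^2\le32Lr^2h$ for all $x\in\mathcal X$.*

*Proof.* For $h>1$, take $V=0$. Otherwise consider $p\in[-1,1]^\Omega$ and put $\nu=\max_i\sqrt{w_i}|p_i|$. If $\nu<2\sqrt h$, then $\|\chi(p)\|^2\le4rh$.

If $\nu\ge2\sqrt h$, choose $s=2^{-j}\in(\nu/2,\nu]$ and set $p'=sp/\nu$. The numbers $\sqrt{w_i}p'_i$ lie in $[-m_i,m_i]$, where $m_i=\min(s,\sqrt{w_i})$. One of them, with index $i^*$, equals $\pm s$. For $i\ne i^*$, split $[-m_i,m_i]$ into $\lceil m_is/(2h)\rceil$ equal cells and round to the midpoint. The resulting vector $p''$ satisfies
$$\|p'-p''\|_w\le2\sqrt r\,h/s,\qquad\|p'\|_w,\|p''\|_w\le\sqrt r\,s.$$
By Lemma A.1(b), $\|\chi(p)-(\nu/s)\chi(p'')\|^2\le16(L+1)rh\le32Lrh$.

Let $V$ be spanned by all the vectors $\chi(p'')$. Fix $j$, $i^*$ and the sign. Since $m_{i^*}=m_0=s$, the number of choices of $p''$ is at most
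$$\prod_{i\ne0}\max(1,m_is/h)\le N(2^jh).$$
Here $2^jh\le1$, because $s>\sqrt h$. Summing (5) over $j\ge0$ and the $2r$ choices of index and sign bounds $\dim V$.

Finally, $\phi(x)=d^{-1}\sum_u\alpha_u\chi(p_u)$ with $p_u\in[-1,1]^\Omega$ and $\alpha_u=\max_{i\in\Omega}|x_{u+i}|$. The claim follows from $d^{-1}\sum_u\alpha_u^2\le r$. ∎

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of a kernel matrix of $T$ contexts. For $s\ge1$, apply the lemma with $h=h_T\sqrt s$. The eigenvalues after the first $\dim V$ sum to at most $32Lr^2hT$. Hence $\sum_i\lambda_i/(s+\lambda_i)\le38Lr^2Th_T/\sqrt s$, and
$$\frac12\sum_i\log(1+\lambda_i)=\frac12\int_1^\infty\sum_i\frac{\lambda_i}{s+\lambda_i}\frac{ds}s\le38Lr^2Th_T.$$

### B.2 Lower Bound

We use diagonal dominance of high Hadamard powers, as in Nguyen et al. (2021).

**Lemma B.2.** *For $0<h\le1$ there are at least $N(h)$ disjoint pairs of contexts with the following properties. Their joint kernel matrix is at least $\lambda I$, where $\lambda=ch/(L^2r^6)\le h/2$. Each pair $x,x'$ satisfies $\|\phi(x)-\phi(x')\|^2\le h$.*

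*Proof.* **Patterns.** Let $n_\iota=2\lceil1/h\rceil$, and let $n_i=\lceil\sqrt{w_i}/h\rceil$ for the other $i\in\Omega\setminus\{0\}$. A *pattern* is a vector $p\in\mathbb R^\Omega$ with
$$p_0=1+\frac1L,\qquad p_i=1+\frac{\zeta_i}{4Ln_i},\quad\zeta_i\in\{0,\dots,n_i-1\}\quad(i\ne0).$$
There are between $2N(h)$ and $e^{r/h}$ patterns. Whenever $n_i\ge2$, we have $w_i/n_i^2\ge h^2/(32r)$. Put $\Delta=2^{-15}(rL)^{-2}$. The terms $\{0,i\}$ in Lemma A.1(c) give
$$0\le\rho(p,p')\le\exp(-\Delta h^2\|\zeta-\zeta'\|^2).\tag{6}$$

**Images.** Take a maximal $U\subseteq G$ whose translates $u+\Omega$ are disjoint. Then $U+\Omega-\Omega=G$, so $\tau:=|U|/d\ge r^{-2}$. Let $X_p$ carry a copy of $p$ on each $u+\Omega$, $u\in U$, and equal $1$ elsewhere.

For $u\notin U$, the shift $y=X_p^{(u)}$ has $y_0\le1+1/(4L)$ and $y_\iota\ge1$. So $p'_0y_\iota-p'_\iota y_0\ge1/(4L)$ for every pattern $p'$. The term $\{0,\iota\}$ in Lemma A.1(c) gives
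$$0\le\rho(y,p')\le e^{-\Delta}.\tag{7}$$

**Eigenvalues.** Let $n\ge n_0:=8r/(\Delta h^2)$, and let $H=[\rho(p,p')^n]$ be the Gram matrix of the vectors $e(p)^{\otimes n}$. By (6), its off-diagonal row sums are at most $(1+3e^{-8r})^r-1\le1/4$. Moreover,
$$\langle\Phi_n(X_p),e(p')^{\otimes n}\rangle=\tau\|p\|_wH_{pp'}+E_{pp'}.$$
By (7), $|E_{pp'}|\le2e^{-8r/h}$, so $\|E\|\le2e^{-7r}\le\tau/4$.

For a unit vector $\alpha$, put $v=\sum_p\alpha_p\Phi_n(X_p)$. Since $\|p\|_w\ge1$, the vector $(\langle v,e(p')^{\otimes n}\rangle)_{p'}$ has norm at least $3\tau/4-\tau/4$. Its norm is also at most $\|H\|^{1/2}\|v\|$. Thus $\|v\|^2\ge\tau^2/5$.

Set $x_p=X_p/|X_p|$ and note that $1\le|X_p|\le2$. By (4), the kernel matrix of the $x_p$ has smallest eigenvalue at least
$$\frac{\tau^2}{20(L+1)}\sum_{n\ge n_0}b_n\ge\frac{c\tau^2}{L\sqrt{n_0}}\ge\frac{ch}{L^2r^6}.$$

**Pairs.** Pair the patterns that agree except for $\zeta_\iota\in\{2j,2j+1\}$. For such a pair, $|x_p-x_{p'}|\le|X_p-X_{p'}|\le h/(8L)$. Now apply (3). ∎

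From now on take $h=h_T$ and keep $m=\lceil Th\rceil\le T$ of these pairs. Repeat $m$ of the contexts $\lfloor T/m\rfloor\ge T/(2m)$ times each. Since $\lambda T/m\le1$,
$$\gamma_T\ge\frac m2\log\Big(1+\frac{\lambda T}{2m}\Big)\ge\frac{\lambda T}8.$$
This completes the proof of Theorem 3.1. ∎

## Appendix C: Proof of Theorem 3.2

### C.1 Lower Bounds

Use the $m$ pairs above, filling unused actions with duplicate contexts.

**Bayesian setting.** We compare with full information, as Mandl and Kekkonen (2026) do for time-varying rewards. Present the pairs cyclically, each at most $n=\lceil T/m\rceil\le2/h\le1/\lambda$ times. Give the learner $n$ noisy observations of every context in advance. From these it can simulate its own feedback.

The posterior covariance is $(K^{-1}+nI)^{-1}\succeq(\lambda/2)I$. So the reward difference $D$ within a pair has posterior variance $v'\ge\lambda$, while its prior variance is $v\le h$. Its posterior mean $\hat D$ is a centered Gaussian of variance $v-v'$. Each round therefore has expected regret at least
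$$\frac{\mathbb E|D|-\mathbb E|\hat D|}2=\frac{\sqrt v-\sqrt{v-v'}}{\sqrt{2\pi}}\ge\frac{\lambda}{6\sqrt h}.$$

**Frequentist setting.** Present all $2m$ contexts in every round. As $K\succeq\lambda I$, the unit ball contains a function $f_j$ equal to $\sqrt\lambda$ at context $j$ and zero at the others. Let $T_j$ count the plays of $j$, and let $\mathbb E_0$ refer to $f=0$. Pinsker's inequality gives
$$\mathbb E_{f_j}T_j\le\mathbb E_0T_j+\tfrac T2\sqrt{\lambda\,\mathbb E_0T_j}.$$
The average over $j$ is at most $T/(2m)+\frac T2\sqrt{\lambda T/(2m)}\le3T/4$. So some $f_j$ forces regret at least $T\sqrt\lambda/4$.

### C.2 Upper Bounds

These arguments are standard (Russo and Van Roy, 2014; Auer, 2002; Valko et al., 2013). We include them to track the constants. Write $\mu,\sigma$ for the posterior mean and standard deviation. Along any sequence of at most $T$ observations, $\sum_t\sigma^2_{t-1}(x_t)\le\sum_t\log_2(1+\sigma_{t-1}^2(x_t))\le3\gamma_T$.

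**Bayesian setting.** Under Thompson sampling, $x_t$ and the optimal context $x_t^*$ have the same law given the history. Thus
$$\mathbb E[f(x_t^*)-f(x_t)]=\mathbb E[f(x_t^*)-\mu_{t-1}(x_t^*)]\le\big(\mathbb E\sigma_{t-1}^2(x_t)\cdot\mathbb E\max_aZ_a^2\big)^{1/2},$$
where the $Z_a$ are the standardized posterior errors. Since $\mathbb E\max_aZ_a^2\le C\log|\mathcal A|$, the regret is at most $C\sqrt{T\gamma_T\log|\mathcal A|}$.

**Frequentist setting.** Keep $\lceil\log_2T\rceil$ separate datasets, with posteriors $\mu^s,\sigma^s$. Let $\beta=1+\sqrt{2\log(2T^3|\mathcal A|)}$. Each round starts at level $s=1$ with all actions.

- If a surviving action has $\beta\sigma^s>2^{-s}$, play the first one and store the observation in dataset $s$.
- Otherwise, keep the actions whose $\mu^s$ is within $2^{1-s}$ of the largest, and go to the next level. After the last level, play any survivor.

The inputs of dataset $s$ depend only on the noise in lower levels. Given that noise, $\mu^s(x)-f(x)$ is Gaussian, with absolute mean and standard deviation at most $\sigma^s(x)$. So with probability $1-1/T$, we have $|\mu^s-f|\le\beta\sigma^s$ for all rounds, levels and actions.

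On this event the best action always survives, and actions reaching level $s$ have gap at most $2^{3-s}$. Dataset $s$ has size $n_s\le\min(T,3\beta^24^s\gamma_T)$. It contributes regret at most $2^{3-s}n_s\le14\beta\sqrt{T\gamma_T}$. The remaining rounds and the failure event contribute at most $6$.

Substituting Theorem 3.1 gives both upper bounds. ∎

## Appendix D: Proof of Theorem 4.2

We use two published results on finite nonempty subsets of an abelian group.

- **Kemperman–Scherk** (see Lev, 2005). Every element of $A+Q$ has at least $|A|+|Q|-|A+Q|$ representations as $a+q$.
- **Gyarmati–Matolcsi–Ruzsa** (2010). If $S=A_1+\dots+A_n$ and $S_i$ is the same sum without $A_i$, then $|S|^{n-1}\le\prod_i|S_i|$.

If $|A+Q|=|A|+g$, the first result gives, for every $i\in A+Q$,
$$|\{q\in Q:i-q\in A\}|\ge\max(1,|Q|-g)\ge\frac{|Q|}{g+1}.\tag{8}$$
So a layer that adds $g$ pixels divides the smallest positive weight by at most $g+1\le2^g$. For every architecture, therefore,
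$$w_i\ge2^{-(r-1)}\qquad(i\in\Omega).\tag{9}$$

Let $\eta(y)=y\log y$ and $J(t)=\frac12[\eta(1+t)+\eta(1-t)]$. Then $J$ increases from $0$ to $\log2$ on $[0,1]$, with
$$J''(t)=\frac1{1-t^2},\qquad\int_0^1J=\log2-\frac12.$$
For $\mathrm{Bin}(d-1,\frac12)$, Chernoff's bound gives $\log(1/w_j)\ge(d-1)J(|2j/(d-1)-1|)$. Averaging over $j$ proves the second claim of the theorem.

For the first claim, (9) lets us assume that $d$ is large. Let $M=\lceil d^{1/8}\rceil$. We call the sets $Q_l$ layers and translate each to contain $0$.

**Step 1: Delete redundant layers.** If the other layers already sum to $G$, delete the layer. By concavity of the logarithm, this cannot increase $\sum_i\log w_i$. Once no deletion is possible, each layer strictly enlarges every sum of other layers. Hence $L<d$, and a sum of $j$ layers has more than $j$ elements.

**Step 2: Reduce to few elements.** We set aside $O(d/M)$ layers so that the union of the unused layers has at most $24M$ elements.

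Let $S$ be the sum of the layers set aside, and proceed in phases. In each phase, first set aside any $4M$ unused layers. Then, while some unused layer enlarges $S$ by more than $M$, set it aside. If the layers run out, we are done.

At the end of a phase, let $E$ be the union of the unused layers and $\Gamma$ the subgroup it generates. Stop when $\Gamma$ is unchanged by a phase. This takes at most $1+\log_2d$ phases, and there are at most $d/M$ greedy additions in total. The last batch of $4M$ layers lies in $\Gamma$. So every coset of $\Gamma$ that meets $S$ contains more than $4M$ points of $S$.

Suppose $|E|>24M$. We use the translation argument of Erdős and Heilbronn (1964) and Olson (1968). Write $\partial_b(Z)=|(Z+b)\setminus Z|$, which is even and subadditive in $b$. The stopping rule gives $\partial_b(S)\le M$ for $b\in E$.

In a coset that meets $S$, let $Z$ be the smaller of the parts inside and outside $S$. Both parts have the same $\partial_b$, so $\partial_b(Z)\le M$ for $b\in E$. In the Cayley graph of $\Gamma$ generated by $\pm E$, a ball of radius $j$ has at least $\min(|\Gamma|,j|E|/3)$ points. To see this, take the neighborhoods of every third vertex of a geodesic.

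For $j=\lceil6|Z|/|E|\rceil$, the ball around $0$ thus has at least $2|Z|$ points. Since $\sum_b|Z\cap(Z+b)|=|Z|^2$, one of them has $\partial_b(Z)\ge|Z|/2$. Therefore
$$|Z|/2\le Mj\le|Z|/4+M.$$
So $|Z|\le4M$, and $Z$ is the part outside $S$. Moreover,
$$\sum_{b\in E}\partial_b(Z)\ge|Z||E|-|Z|^2\ge|Z||E|/2.$$
Summing over cosets gives $|(S+\Gamma)\setminus S|\le2M$. By Step 1, at most $2M$ layers are unused, and we set all of them aside.

**Step 3: Reserve layers to correct small errors.** Let $n=25M\lceil\sqrt d\rceil$. Go through the nonzero elements $b$ of the unused layers. If at least $4nM$ unused layers contain $b$, reserve $4nM$ of them for $b$ and put $b$ in a set $F$. Otherwise, set aside all unused layers containing $b$.

Call the layers still unused *regular*. They lie in $F\cup\{0\}$, and $|F|\le24M$. The number of other layers is $O(d/M+nM^2)=O(d^{7/8})$. Each has at most $d$ elements, so every value of their sum has probability at least $e^{-\varepsilon}$, where
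$$\varepsilon=O(d^{7/8}\log d).$$
If no layer is regular, the theorem follows. Otherwise $F\ne\emptyset$.

Split the reserved layers into $M$ packs, each with $4n$ layers for every $b\in F$. Apply Gyarmati–Matolcsi–Ruzsa to the $M$ pack sums and the sum of all remaining layers. It shows that omitting some pack leaves a sum $G'$ with
$$|G'|\ge d^{1-1/M}\ge d-d\log d/M.$$
Let $B$ be the sum of the non-regular layers outside this pack, and put
$$P=\Big\{\sum_{b\in F}\alpha_bb:\ \alpha_b\in\mathbb Z,\ |\alpha_b|\le n\Big\},\qquad i_0=2n\sum_{b\in F}b.$$
The omitted pack can produce every element of $i_0+P+P$. Hence the non-regular layers produce each element of $i_0+B+P+P$ with probability at least $e^{-\varepsilon}$.

**Step 4: Find a one-dimensional coordinate.** Call $\alpha\in\mathbb Z^F$ a *short relation* if $\sum_b\alpha_bb=0$ and $\|\alpha\|_\infty\le\sqrt d$. By pigeonhole, any two elements of $F$ support a nonzero short relation. So the real span $W$ of the short relations has codimension at most one.

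Choose $\vartheta\in[-1,1]^F$ with $\vartheta^\perp\subseteq W$ and $\vartheta(a)=1$ for some $a\in F$. Put $\vartheta(0)=0$. From now on, sums over $l$ run over the regular layers. For $q_l\in Q_l$ and $j\in\mathbb Z$, we claim
$$\Big|\sum_l\vartheta(q_l)-j\Big|\le M\sqrt d\quad\Longrightarrow\quad\sum_lq_l\in ja+P.\tag{10}$$

Let $\alpha_b$ count the occurrences of $b$ among the $q_l$, and let $\mathbf 1_a$ be the unit vector at $a$. Then $\alpha-\langle\vartheta,\alpha\rangle\mathbf 1_a\in W$. Expand this vector in a basis of short relations and round the coefficients. This gives an integer relation $\alpha'$ within $24M\sqrt d$ of it in the maximum norm. Thus $\|\alpha-j\mathbf 1_a-\alpha'\|_\infty\le n$, which proves (10).

**Step 5: Cover $G'$ by an interval.** Number the regular layers $1,\dots,L'$. Put $A_0=B$, $A_l=A_{l-1}+Q_l$ and $g_l=|A_l|-|A_{l-1}|$. Then $A_{L'}=G'$, $g_l\ge1$ and $\sum_lg_l\le d$.

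Let $u_l$ be the uniform law on $Q_l$. Call a law $\nu_l$ *admissible* if $\nu_l\le(g_l+1)u_l$. The values of $\sum_l\mathbb E_{\nu_l}\vartheta$ over admissible laws form a closed interval $I$, of length $\Lambda$.

Fix $i\in G'$ and draw $q_{L'},\dots,q_1$ in this order. Choose each $q_l$ uniformly subject to $i-q_{L'}-\dots-q_l\in A_{l-1}$. By (8), all the conditional laws are admissible. The difference between $\sum_l\vartheta(q_l)$ and the sum of its conditional means has second moment at most $d$. So for some outcome, $\sum_l\vartheta(q_l)$ is within $\sqrt d$ of $I$.

Let $\mathcal J$ be the block of $\lfloor\Lambda\rfloor+1$ consecutive integers starting at $\lfloor\min I\rfloor$. Every point of $I$ is within $2$ of $\mathcal J$. By (10),
$$G'\subseteq B+P+\mathcal Ja.$$

**Step 6: Contract the interval.** For $t\in[0,1]$, let $I_t=tI+(1-t)\sum_l\mathbb E_{u_l}\vartheta$. Let $\mathcal J_t$ be the block of $\lfloor t\Lambda\rfloor+2$ consecutive integers starting at $\lfloor\min I_t\rfloor$. Each of its points is within $1$ of $I_t$, and $|\mathcal J_t|\ge t|\mathcal J|$.

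For any $Y\subseteq G$, the function $j\mapsto|Y+\{a,\dots,ja\}|$ vanishes at $0$ and is nondecreasing and concave. Indeed, its increments are $|Y\setminus(Y+\{a,\dots,ja\})|$. Taking $Y=B+P$, we find that
$$G_t:=i_0+B+P+\mathcal J_ta\quad\text{satisfies}\quad|G_t|\ge t|G'|.\tag{11}$$

Fix $j\in\mathcal J_t$. Choose admissible laws $\nu_l$ such that $\sum_l\vartheta(q_l)$ has mean within $1$ of $j$ under the product $\mu$ of the laws $\mu_l=t\nu_l+(1-t)u_l$. Let $\mathcal E$ be the event on the left of (10). Chebyshev's inequality gives $\mu(\mathcal E)\ge1-M^{-2}$.

Write $g=g_l$. The density $\nu_l/u_l$ lies in $[0,g+1]$ and has mean one. By convexity of $\eta$,
$$\mathrm{KL}(\mu_l\|u_l)\le D(t):=\frac{\eta(1+gt)+g\,\eta(1-t)}{g+1}.$$
We have $D(0)=D'(0)=0$ and, since $g\ge1$,
$$D''(t)=\frac{g}{(1+gt)(1-t)}\le gJ''(t).$$
Thus $\mathrm{KL}(\mu\|u)\le dJ(t)$, where $u=\prod_lu_l$. Data processing gives $\mu(\mathcal E)\log(1/u(\mathcal E))\le dJ(t)+\log2$, and so
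$$\log(1/u(\mathcal E))\le dJ(t)+O(d/M^2).$$

Now let $i\in i_0+B+P+ja$. On $\mathcal E$, (10) gives $i-\sum_lq_l\in i_0+B+P+P$. The non-regular layers are independent of the regular ones, so $w_i\ge e^{-\varepsilon}u(\mathcal E)$. We conclude that
$$\log(1/w_i)\le dJ(t)+O(d^{7/8}\log d)\qquad(i\in G_t).\tag{12}$$

**Step 7: Sum.** By (11) and (12), for $j\le|G'|$ the $j$-th largest weight $w_{(j)}$ satisfies
$$\log(1/w_{(j)})\le dJ(j/|G'|)+O(d^{7/8}\log d).$$
At most $d\log d/M$ weights remain, and (9) bounds each of their terms by $d\log2$. Since $J$ is increasing and bounded,
$$\sum_{i\in G}\log\frac1{w_i}\le d^2\int_0^1J+O(d^{15/8}\log d).$$
Dividing by $d$ proves the theorem. ∎

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 3.3.** Taking $S=\Omega$ gives the lower bound on $h_T$, and $w_i\le1$ gives the upper bound. If $T\ge2^{r^2/2}$, then (9) implies $\Pi(\min_{i\in\Omega}\sqrt{w_i})\le T$. Hence $h_T\le\min_{i\in\Omega}\sqrt{w_i}$, and $\Pi(h_T)=T$ reads $h_T=\sqrt{\bar w}\,T^{-1/r}$. The regret rate follows from Theorem 3.2 and $r\le d$. ∎

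**Proof of Corollary 5.1.** Center the filters. Let $\mathcal I$ be the Cramér transform of the uniform law on $\{-1,0,1\}$. It is convex, with $\mathcal I(t)\sim3t^2/4$ at $0$. Each coordinate of $q_1+\dots+q_L$ has a log-concave law on $2L+1$ points. Its mass at $j$ is at most $e^{-L\mathcal I(j/L)}$ by Chernoff's bound. Tilting the law so that $j$ is a mode gives the same quantity, divided by $2L+1$, as a lower bound. Hence
$$\log(1/w_i)=L\,\mathcal I(i_1/L)+L\,\mathcal I(i_2/L)+O(\log L).$$

Let $\log L\ll s\ll L$. Only pixels with $\|i\|=O(\sqrt{Ls})=o(L)$ contribute to $\Pi(e^{-s})$, so
$$\log\Pi(e^{-s})=\sum_i\Big(s-\tfrac12\log\tfrac1{w_i}\Big)_+\sim\int_{\mathbb R^2}\Big(s-\frac{3\|y\|^2}{8L}\Big)_+dy=\frac{4\pi}3Ls^2.$$
Since $\Pi$ is monotone and $\Pi(h_T)=T$, we obtain $\log(1/h_T)\sim\sqrt{3\log T/(4\pi L)}$. This dominates $\log L$, and $r=(2L+1)^2$. The polynomial factors in Theorem 3.2 are therefore absorbed in the $o(1)$. ∎
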